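# Near-Optimal Convergence of Private Byzantine-Robust Federated Learning for Smooth Objectives with ℓ₁-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating only $k$ of $d$ coordinates reduces privacy noise in Byzantine-robust federated learning, but the convergence theorem of AByzDPFL pays for this with a residual that no amount of data removes. This paper considers $N$ clients with $n$ records each, a smooth nonconvex objective, and record gradients of $\ell_2$ norm $O(1)$ and $\ell_1$ norm $O(\sqrt s)$. Under $\rho$-zero-concentrated differential privacy against the server, a polynomial-time Top-$k$ method reaches gradient norm
$$\tilde O\Big(\min\Big\{\Big(\frac{d}{Nn^2\rho}\Big)^{1/4},\Big(\frac{s}{Nn^2\rho}\Big)^{1/6}\Big\}\Big),$$
plus Byzantine terms that depend on $d$ only logarithmically. It tolerates any fixed Byzantine set whose fraction is bounded away from one half. The displayed term, when nontrivial, is optimal up to logarithms among all interactive protocols that upload polynomially many bits. The lower bound requires $N$ and $s$ to be at least polylogarithmic and the permitted heterogeneity not to be too small. It extends to $(\varepsilon,\delta)$-privacy when there are sufficiently many clients.

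**Keywords:** federated learning, differential privacy, Byzantine robustness, coordinate selection, lower bounds

## 1 Introduction

A federated system may have to hide its records from the server while also resisting clients that send arbitrary messages. Privacy noise makes such clients harder to recognize, and its norm grows with the model dimension. AByzDPFL [1] therefore perturbs and updates only $k$ selected coordinates. Its Theorem 4 bounds the average squared gradient norm for smooth objectives. The bound has a residual involving $(1-k/d)G$, where $G$ bounds the gradients, so it does not tend to zero when $k<d$.

This leaves two questions. How much can coordinate selection gain, and can a different protocol gain more?

Let the honest objective $f$ be $L$-smooth with initial gap $\Delta$. Let every record gradient have $\ell_2$ norm at most $G$ and $\ell_1$ norm at most $\sqrt sG$. The second condition is automatic for $s=d$, and it holds for $s$-sparse gradients. Write $\alpha$ for the Byzantine fraction, $\zeta$ for the heterogeneity bound and $\rho\le1$ for the privacy budget. The answer is governed by
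$$u=\frac{G}{n\sqrt{N\rho}},\qquad \Gamma=\min\big\{(L\Delta d\,u^2)^{1/4},\ (L\Delta sG^2u^2)^{1/6}\big\}.\tag{1}$$
The contributions are as follows.

(1) **Convergence without a sparsification residual.** For $\alpha$ bounded away from $1/2$, a polynomial-time method attains gradient norm
$$\tilde O\big(\Gamma+\min\{\sqrt\alpha\,\zeta,\alpha G\}+\alpha G/(n\sqrt\rho)\big)$$
(Theorems 1 and 2). Even with one client and no attack, this improves the nearly dimension-free rate of [2] from $n^{-1/4}$ to $n^{-1/3}$.

(2) **A matching lower bound.** Both branches of $\Gamma$ are optimal up to logarithms, including their dependence on $L$, $\Delta$ and $G$ (Theorem 3). Clients may compute arbitrary functions of their data. The bound covers polynomial upload length and assumes that $\Gamma$ is nontrivial, $\zeta\ge\max\{\Gamma,G/\sqrt n\}$, and $N,s$ are at least polylogarithmic. If also $n\rho\ge1$, the whole upper bound is tight up to logarithms (Corollary 1).

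(3) **Two tools.** We construct a smooth chain of $K$ stages whose Lipschitz constant is polylogarithmic in $K$ and which fits in polylogarithmic dimension. We then show that clients holding noisy copies of it cannot locate its end with limited communication unless they reveal information about almost every stage.

Section 2 reviews earlier work and Section 3 collects standard facts. Sections 4 and 5 give the model and the method. Section 6 contains the proofs, Section 7 compares guarantees, and Section 8 concludes.

## 2 Related work

**Private nonconvex learning.** Noisy gradient descent reaches gradient norm $\tilde O((\sqrt d/(n\varepsilon))^{1/2})$ [3]. If every record loss is smooth, variance reduction raises the exponent to $2/3$; the accompanying lower bound has exponent $1$ [4]. The closest work is by Ghazi et al. [2], who obtain $\tilde O((\sqrt s/(n\varepsilon))^{1/4})$ for sparse or $\ell_1$-bounded gradients with a trusted curator. We borrow their use of compressed sensing and of block-diagonal hard instances. Adding noise to scalar directional derivatives comes from DPZero [5], and our recovery step is hard thresholding [6].

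**Robust federated learning.** We use the trimmed mean [7], which has already been applied to scalar directional estimates [8]. The heterogeneity term of our lower bound uses the standard indistinguishability argument of [9].

**Joint privacy and robustness.** Allouah et al. [10] give upper and lower bounds for strongly convex losses and an upper bound for nonconvex ones. Islamov et al. [11] dispense with bounded gradients. The privacy terms in both works grow polynomially with $d$. User-level privacy is studied in [12].

**Lower bounds.** Gated chains are due to Carmon et al. [13]. Arjevani et al. [14] separate objective smoothness from sample smoothness for stochastic oracles, and Kornowski [15] builds Lipschitz chains in high dimension. Menart and Nikolov [16] count the information released by private oracles. These results all restrict how the loss is accessed.

Our argument also draws on pointer chasing [17, 18], the communication complexity of local search [19], and hiding a biased cell among unbiased ones [20]. The chain's checkpoint schedule is inspired by reversible simulation [21]. We know of no earlier lower bound of order $\Gamma$ for protocols with unrestricted local computation.

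## 3 Preliminaries

### 3.1 Differential privacy

Two datasets are adjacent if they differ by replacing one record.

**Definition 1.** Laws $P,P'$ are $(\varepsilon,\delta)$-close if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$, and likewise with $P,P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if adjacent datasets give $(\varepsilon,\delta)$-close laws.

Iterating the definition shows that changing $r$ records gives $(r\varepsilon,re^{r\varepsilon}\delta)$-close laws.

### 3.2 Concentrated differential privacy

**Definition 2.** A mechanism is $\rho$-zCDP if, for every $\lambda>1$, the order-$\lambda$ Rényi divergence between its laws on adjacent datasets is at most $\lambda\rho$.

**Lemma 1** ([22]).

- Adding $\mathcal N(0,\sigma^2)$ to a scalar of sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
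- Its laws on datasets differing in $r$ records have KL divergence at most $r^2\rho$.

### 3.3 Random sign matrices

**Lemma 2** ([23, Theorem 4.4.5]). An $m\times k$ matrix of independent uniform signs has operator norm at most $C(\sqrt m+\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.

## 4 Problem description

### 4.1 System model

Each of $N$ clients holds $n$ records. We identify a record with its differentiable loss $\ell:\mathbb R^d\to\mathbb R$. Let $f_i$ be the average loss of client $i$, and let $f$ be the average of the $f_i$ over the honest set $\mathcal H$.

A *$Q$-bit protocol* has $Q$ steps. At each step the server chooses a client, using its coins and the bits received so far. That client may read the whole history, and uploads one bit computed from the history, its data and its private coins. The server finally outputs $\hat w$. Downloads and computation are unrestricted. The *transcript* $\Pi$ consists of the server's coins and the uploaded bits.

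Throughout, $1\le s\le d$, $0<\rho\le1$ and $\Lambda=\ln(3dNn)$. Unmarked norms are Euclidean or operator norms, and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$.

### 4.2 Threat model

At most $\alpha N$ clients are Byzantine, where $\alpha N$ is an integer and $\alpha\le1/2-\nu$ for a fixed $\nu>0$. Their identities are fixed before the run. They may collude, see all data and all messages sent so far, and send anything. The server follows the protocol but is not trusted with the data. Positive constants $c,C$ depend at most on $\nu$.

### 4.3 Design goals

(1) *Privacy:* the transcript must be private with respect to each honest record. This is required for all datasets whose records satisfy Assumption 1 below.

(2) *Accuracy:* $\|\nabla f(\hat w)\|$ should be small under every attack whenever Assumptions 1–3 hold.

(3) *Efficiency:* time and communication should be polynomial.

## 5 Proposed method

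Clients report noisy scalar projections of their gradients. The server aggregates each projection over a fresh committee and then selects coordinates, so selection costs no privacy.

Take $C_1$ sufficiently large, and then $C_2$ sufficiently large. The target accuracy is
$$\gamma=C_2\Big(\Lambda\Gamma+\min\{\sqrt\alpha\,\zeta,\sqrt\Lambda\,\alpha G\}+\Lambda^{3/2}\frac{\alpha G}{n\sqrt\rho}\Big).\tag{2}$$

**Table 1.** Parameters of the method.

| Meaning | Value |
|---|---|
| Selected coordinates | $k=\min\{d,\lceil64sG^2/\gamma^2\rceil\}$ |
| Directions per round | $m=\lceil C_1k\Lambda\rceil$ |
| Rounds | $T=\lceil16L\Delta/\gamma^2\rceil$ |
| Committee size | $b=\min\{N,\lceil C_1\Lambda/\alpha^2\rceil\}$, or $N$ if $\alpha=0$ |
| Trimming count | $b_0=\lfloor(1+\nu)\alpha b\rfloor$ |
| Reply limit | $J=\lceil2Tmb/N+C_1\Lambda\rceil$ |
| Clipping level | $R=G\sqrt{C_1\Lambda}$ |
| Noise variance | $\sigma^2=2R^2J/(n^2\rho)$ |

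### 5.1 Scalar perturbation

A query is a pair $(w,a)$ with $a\in\{\pm1\}^d$. The client clips each $\langle a,\nabla\ell(w)\rangle$ to $[-R,R]$, averages over its records and adds $\xi\sim\mathcal N(0,\sigma^2)$. It clips the result to magnitude $R+\sigma\sqrt{C_1\Lambda}$, rounds to a multiple of $u$ and uploads it. After $J$ replies it sends only zeros.

### 5.2 Committee aggregation

To compute $\mathrm{Agg}(w,a)$, the server queries a uniformly random set of $b$ clients. It discards the $b_0$ largest and $b_0$ smallest replies, averages the rest and clips to $[-R,R]$. Missing or malformed replies count as zero.

With $b\lesssim\Lambda/\alpha^2$, the bias an attacker can hide in the noise is within a logarithmic factor of the noise in the committee average.

### 5.3 Overall procedure

**Algorithm 1.**

1. If $\gamma\ge\gamma_0:=\min\{G,\sqrt{2L\Delta}\}$, return $0$. Otherwise set $w^0=0$.
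2. For $t=0,\dots,T-1$:
   - draw a uniform $\mathbf A\in\{\pm1\}^{m\times d}$ with rows $a_1,\dots,a_m$;
   - obtain $y_j=\mathrm{Agg}(w^t,a_j)$ for each $j$, using independent committees;
   - set $w^{t+1}=w^t-L^{-1}\mathrm{Top}_k(\mathbf A^\top y/m)$, where $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude.
3. Return a uniformly random one of $w^0,\dots,w^{T-1}$.

## 6 Theoretical analysis

### 6.1 Privacy analysis

**Proof of Theorem 1.** Replacing one record changes the clipped average by at most $2R/n$. By Lemma 1, each reply is $(\rho/J)$-zCDP. A client gives at most $J$ data-dependent replies, and everything else in the transcript is post-processing with respect to its records. Composition finishes the proof. ∎

**Theorem 1 (privacy).** Algorithm 1 is $\rho$-zCDP for every honest record. For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\rho=\varepsilon^2/(16\ln(1/\delta))$ makes it $(\varepsilon,\delta)$-DP.

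### 6.2 Convergence analysis

**Assumption 1 (bounded gradients).** Every honest record satisfies $\|\nabla\ell\|\le G$ and $\|\nabla\ell\|_1\le\sqrt sG$ everywhere.

**Assumption 2 (smooth objective).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 3 (heterogeneity).** Everywhere, $|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\nabla f_i-\nabla f\|^2\le\zeta^2$, where $\zeta\le G$.

Assumption 1 already implies Assumption 3 with $\zeta=G$.

**Lemma 3.** For each query of Algorithm 1, the error $\mathrm{err}=\mathrm{Agg}(w,a)-\langle a,\nabla f(w)\rangle$ satisfies
$$\mathbb E\,\mathrm{err}^2\le\eta^2:=C\Big(\min\{\alpha\zeta^2,\Lambda\alpha^2G^2\}+\Lambda^3Tmu^2+\Lambda^3\frac{\alpha^2G^2}{n^2\rho}\Big).$$

**Proof.** The direction $a$ and the committee $S$ are independent of each other and of $w$. Consider four bad events.

- Some client is invited more than $J$ times during the run.
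- $S$ has more than $b_0$ Byzantine members.
- Some honest record has $|\langle a,\nabla\ell(w)\rangle|>R$.
- Some honest member of $S$ draws $|\xi_i|>\sigma\sqrt{C_1\Lambda}$.

Chernoff, Hoeffding and Gaussian tail bounds give total probability at most $CNn\,e^{-cC_1\Lambda}$. The second event is impossible if $b=N$. Since $|\mathrm{err}|\le R+\sqrt dG$ always, the bad events contribute at most $G^2/(Nn^2)\le u^2$ to the expectation.

Put $d_i=\langle a,\nabla f_i(w)-\nabla f(w)\rangle$ for honest $i$, and $d_i=\xi_i=0$ otherwise. Outside the bad events, the unrounded replies differ from the list $(\langle a,\nabla f(w)\rangle+d_i+\xi_i)_{i\in S}$ in at most $b_0$ places. Their trimmed mean therefore lies between the means of the lowest and the highest $b-2b_0$ entries of that list. The final clipping cannot increase the error. As $b-2b_0\ge\nu b$,
$$|\mathrm{err}|\le u+\frac1{\nu b}\Big(\Big|\sum_{i\in S}(d_i+\xi_i)\Big|+\min\Big\{\Big(2b_0\sum_{i\in S}d_i^2\Big)^{1/2},4b_0R\Big\}+2b_0\sigma\sqrt{C_1\Lambda}\Big).$$

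We have $\mathbb E\sum_Sd_i^2\le b\zeta^2$, and the $d_i$ sum to zero over all clients. Hence $\sum_Sd_i=0$ if $b=N$. Otherwise $\mathbb E(b^{-1}\sum_Sd_i)^2\le\zeta^2/b\le\alpha^2\zeta^2$. The terms involving $d_i$ thus give the first term of $\eta^2$.

For the noise terms, use $\alpha^2b\le C\Lambda$ and $\Lambda/b\le\Lambda/N+\alpha^2$. They contribute at most
$$C\sigma^2\Big(\frac1b+\alpha^2\Lambda\Big)\le\frac{C\Lambda^2\sigma^2}{b}\le\frac{C\Lambda^3G^2}{n^2\rho}\Big(\frac{Tm+\Lambda}{N}+\alpha^2\Big).$$
Since $m\ge\Lambda$, the lemma follows. ∎

**Proof of Theorem 2.** Assumptions 1 and 2 give $\|\nabla f(0)\|\le\gamma_0$, so suppose $\gamma<\gamma_0$. In a given round write
$$g=\nabla f(w^t),\qquad\hat g=\mathbf A^\top y/m,\qquad v=\mathrm{Top}_k(\hat g),\qquad\|x\|_{[k]}=\max_{|U|\le k}\|x_U\|.$$

*Thresholding.* Let $U$ and $V$ index the $k$ largest entries of $\hat g$ and $g$ respectively, and let $\omega=\|\hat g-g\|_{[k]}$. Then
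$$\|g_{V\setminus U}\|\le\|\hat g_{V\setminus U}\|+\omega\le\|\hat g_{U\setminus V}\|+\omega\le\|g_{V^c}\|+2\omega.$$
Consequently $\|v-g\|\le3\omega+2\|g_{V^c}\|$. Either $k=d$ and $g_{V^c}=0$, or $\|g_{V^c}\|\le\|g\|_1/\sqrt k\le\gamma/8$.

*Estimation.* Let $\mathbf e$ collect the $m$ query errors, so that
$$\hat g-g=(\mathbf A^\top\mathbf A/m-I)g+\mathbf A^\top\mathbf e/m.$$
Given $w^t$, each coordinate of the first term is a Rademacher sum of variance at most $\|g\|^2/m$. Its expected squared $[k]$-norm is therefore at most $Ck\Lambda\|g\|^2/m$.

By Lemma 2 and a union bound, all $k$-column submatrices of $\mathbf A$ have norm at most $C\sqrt m$, except with probability $2d^ke^{-m}$. On this event the second term has squared $[k]$-norm at most $C\|\mathbf e\|^2/m$, however $\mathbf e$ depends on $\mathbf A$. Its norm never exceeds $\sqrt d(R+\sqrt dG)$, so the exceptional event contributes at most $u^2$. By Lemma 3, for large $C_1$,
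$$\mathbb E\|v-g\|^2\le\tfrac12\mathbb E\|g\|^2+C\eta^2+\tfrac3{16}\gamma^2.$$

*Descent.* Smoothness gives $f(w^{t+1})\le f(w^t)-(\|g\|^2-\|v-g\|^2)/(2L)$. Summing over rounds,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4L\Delta}T+\frac38\gamma^2+C\eta^2\le\frac58\gamma^2+C\eta^2.$$
By (1) and $\Gamma\le\gamma$,
$$Tmu^2\le C\Lambda\frac{L\Delta u^2}{\gamma^2}\min\Big\{d,\frac{sG^2}{\gamma^2}\Big\}\le\frac{C\Lambda\Gamma^4}{\gamma^2}.$$
With (2) and large $C_2$, this gives $C\eta^2\le3\gamma^2/8$. It also gives $Tmu^2\le\gamma^2\le G^2$. Hence $Tm\le Nn^2$, and each reply needs $O(\Lambda)$ bits. ∎

**Theorem 2 (convergence).** Under Assumptions 1–3 and every attack allowed in Section 4.2, Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\hat w)\|^2\le\min\{\gamma,\gamma_0\}^2,$$
with $\gamma$ given by (2). It uploads $O(N^2n^2\Lambda)$ bits in total and uses $\mathrm{poly}(d,N,n)$ gradient evaluations and arithmetic operations.

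### 6.3 Optimality analysis

We first build a function whose stationary points reveal the last of $K$ secret keys. We then show that finding that key forces the transcript to reveal information about almost all the keys. Finally, privacy limits this information. Auxiliary notation in this subsection is independent of Table 1.

#### 6.3.1 A chain with a small Lipschitz constant

**Keys.** Fix integers $h\ge1$ and $D$. By greedy selection and Hoeffding's inequality, there is a code $\mathcal C\subset\{\pm D^{-1/2}\}^D$ with $|\mathcal C|\ge e^{D/32}$ and pairwise inner products at most $1/4$. Fix $v_*\in\mathcal C$ and put $K=2^{h+2}-2$. A *key sequence* is $\theta=(v_1,\dots,v_K)\in\mathcal C^K$ with $v_1=v_*$. Set $v_0=v_{K+1}=v_*$.

**Scales.** Define sequences of levels by
$$S_0=(0,0),\qquad S_l=(l,S_{l-1},S_{l-1},l).$$
Then $S_h$ has $K$ positions. If position $t$ has level $l$, its scale is $r_t=2^l$. Put $r_{K+1}=2^h$. Neighboring scales differ by a factor of at most two, and the scales in a copy of $S_l$ sum to $(l+1)2^{l+1}$.

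For a position $t$ of level $l<h$, its *heir* $t^*$ is the last position of the copy of $S_{l+1}$ containing it. Positions $1$ and $K$ have no heir.

**Clock coefficients.** One real variable $\tau$ serves as a clock. Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\tau_0=0$ and $\tau_t=\tau_{t-1}+r_t$, set
$$\phi_t(\tau)=\phi\Big(\frac{\tau-\tau_{t-1}}{r_t}\Big),\quad\chi_t=\phi_t-\phi_{t+1},\quad\omega_t=\int\chi_t\asymp r_t,\quad X_t(\tau)=\frac1{\omega_t}\int_{-\infty}^\tau\chi_t.$$
The bump $\chi_t$ is supported on $[\tau_{t-1},\tau_{t+1}]$, and $\chi_t+\chi_{t+1}=1$ on $[\tau_t,\tau_{t+1}]$. Also $X_t\ge X_{t+1}$, because their difference vanishes at $\pm\infty$ and first rises, then falls.

For a small constant $\epsilon_0$, define
$$W_t=2\omega_t+\sum_{j:\,j^*=t}W_j,\qquad A_t=W_t(X_t-X_{t^*}),\qquad B_t=\epsilon_0r_t(\chi_t+\chi_{t+1}).$$
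Here $X_{t^*}=0$ if $t$ has no heir, and $B_0=B_K=0$ by convention. All these quantities are nonnegative. The sum of the scales in a copy of $S_l$ gives $W_t\le Chr_t$.

**Registers.** The remaining variables form eight registers in $\mathbb R^D$ for each level. The total dimension is $1+8(h+1)D$. Assign the positions of each level cyclically to its registers.

Call $t$ *live* at $\tau$ if $\tau$ lies in the support of $A_t+B_{t-1}+B_t$. A copy of $S_{l+1}$ occupying positions $t_0,\dots,t_1$ contains four positions of level $l$. They are live only within $[\tau_{t_0-1},\tau_{t_1+1}]$. These intervals are disjoint for nonconsecutive copies, so live positions always use distinct registers.

For a register $x$ of scale $r$, write
$$|x|_r=(r^2+\|x\|^2)^{1/2},\qquad\hat x=x/|x|_r.$$
Let $x_t$ denote the register of position $t$. Define the gates
$$\psi_{t,v}=\phi\big(10\langle v,\hat x_t\rangle-8\big)\quad(t\ge2),\qquad\psi_{1,v}=\mathbf 1\{v=v_*\}.$$
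For fixed $t$, gates of distinct codewords have disjoint supports, since $\|v+v'\|^2\le2.5<1.6^2$.

**Tables.** A table $Z$ assigns three entries $z^0_{t,v},z^-_{t,v},z^+_{t,v}\in\mathbb R^D$ to each cell $(t,v)\in[K]\times\mathcal C$. Let $\|Z\|$ be the largest norm of an entry. Define $\Phi_Z=\Phi_0-\Psi_Z$, where
$$\Phi_0=\int_0^\tau(2\phi_1-1)+\mu\sum_{\text{registers}}|x|_r,$$
$$\Psi_Z=\sum_{t,v}\psi_{t,v}\Big[(A_t+B_{t-1}+B_t)\langle z^0_{t,v},v_*\rangle+B_{t-1}\langle z^-_{t,v},\hat x_{t-1}\rangle+B_t\langle z^+_{t,v},\hat x_{t+1}\rangle\Big].$$
Here $\mu=\epsilon_0\vartheta/256$, and $\vartheta=c/h<1$ is small enough that $\vartheta W_t\le\omega_t/4$ for all $t$. Note that $\Psi_Z$ is linear in $Z$.

The *clean table* $Z^\theta$ contains $(v_*,v_{t-1},v_{t+1})$ in each cell $(t,v_t)$, and zeros elsewhere.

**Lemma 4.**

(a) For every table, $|\Psi_Z|\le ChK\|Z\|$ and $\|\nabla\Psi_Z\|,\|\nabla^2\Psi_Z\|\le Ch^2\|Z\|$. Also $\|\nabla\Phi_0\|,\|\nabla^2\Phi_0\|\le C$ and $\Phi_0(0)-\inf\Phi_0\le K$.

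(b) Wherever $\psi_{K,v_K}=0$, we have $\|\nabla\Phi_{Z^\theta}\|\ge c/h$.

**Proof.** (a) For $j=0,1,2$, the $j$th derivatives of $A_t,B_{t-1},B_t$ are at most $Chr_t^{1-j}$. Those of $\psi_{t,v}$ and $\hat x_{t\pm1}$ are at most $Cr_t^{-j}$. At any point at most eight positions per level are live, each with at most one active gate. The product rule and summation over levels give the bounds on $\Psi_Z$. The bounds on $\Phi_0$ are immediate from its definition.

(b) Put $\Phi=\Phi_{Z^\theta}$, $\psi_t=\psi_{t,v_t}$ and $y_t=\langle v_t,\hat x_t\rangle$. Then
$$\Psi_{Z^\theta}=\sum_tA_t\psi_t+\sum_tB_t\big[\psi_t(1+y_{t+1})+\psi_{t+1}(1+y_t)\big].\tag{3}$$
For small $\epsilon_0$, the clock derivative of the second sum is at most $1/4$ in magnitude. Up to that error, $\partial_\tau\Phi$ equals
$$2\phi_1-1-\sum_t\frac{\chi_t}{\omega_t}\Big(W_t\psi_t-\sum_{j:\,j^*=t}W_j\psi_j\Big).\tag{4}$$
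In each of the following cases, $|\partial_\tau\Phi|\ge1/2$.

- If $\tau\le\tau_1$, then (4) equals $-1$, because $\psi_1=1$ and $W_1=2\omega_1$.
- If $\tau\ge\tau_K$, then (4) is at least $1$, because $\psi_K=0$.
- If $\tau\in[\tau_t,\tau_{t+1}]$ with $1\le t<K$ and $\psi_t,\psi_{t+1}\le\vartheta$, then (4) is at least $3/4$.
- On such an interval, if $\psi_t=\psi_{t+1}=1$, then (4) is at most $-1$.

In the remaining case, $t$ and $t+1$ can be ordered as $t',t''$ so that $\psi_{t'}>\vartheta$ and $\psi_{t''}<1$. In particular $t''\ne1$. Drop the index $t''$, so that $y<0.9$, and put $U=|x|_r/r$. Then $\|\hat x\|^2=1-U^{-2}$.

Every term of (3) is nondecreasing in $y$. The term $B_t\psi_{t'}(1+y)$ has slope at least $\epsilon_0\vartheta r/2$. The gradient of $\Phi$ in this register is therefore
$$g=\mu\hat x-\frac\lambda U(v-y\hat x),\qquad\lambda\ge128\mu.$$
If $U\le4$, then $1-y^2\ge1/16$, and $\langle g,v\rangle\le\mu-\lambda/64\le-\mu$. If $U>4$, then
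$$\langle g,\hat x-v\rangle=\mu(\|\hat x\|^2-y)+\frac\lambda U\Big(1-y^2-\frac y{U^2}\Big)\ge\Big(\frac{15}{16}-0.9\Big)\mu.$$
In both cases $\|g\|\ge\mu/60$. ∎

#### 6.3.2 The information cost of the last key

Let $v_2,\dots,v_K$ be independent and uniform in $\mathcal C$, and put $\kappa=5000$. Given $\theta$, a *noisy table* has independent coordinates in $\{\pm\kappa/\sqrt D\}$ and mean $Z^\theta$. Thus the cells $(t,v_t)$ are slightly biased and all others are uniform. The density of a biased cell relative to a uniform one lies in $[1/\beta,\beta]$, where $\beta=e^{6D/\kappa}$. Note that $\beta^3\le e^{D/256}$.

**Lemma 5.** Suppose that the $N$ clients hold noisy tables that are independent given $\theta$, and that $D\ge C\ln(NKQ)$. If a $Q$-bit protocol guesses $v_K$ with probability at least $1/2$, then $I(\theta;\Pi)\ge KD/600$.

**Proof.** All objects below are defined for each value of the server's coins, and probabilities are averaged over those coins. Given the tables, the probability that the uploaded bits begin with a string $\pi$ factors as $\prod_iq_i(\pi,Z_i)$. Each factor lies in $[0,1]$ and does not increase when $\pi$ is extended.

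Let $\mathbb E_l$ denote expectation over a table in which only the cells $(t,v_t)$ with $t\le l$ are biased. Put $P_l(\pi)=\prod_i\mathbb E_lq_i(\pi,\cdot)$. The law $P_l$ depends only on $v_{\le l+1}$, and $P_K$ is the true law.

*Step 1: typical strings.* Put $E=Q+KD+5$. Call $\pi$ *typical* if $\mathbb E_0q_i(\pi,\cdot)\ge e^{-E}$ for all $i$. This notion does not depend on $\theta$, and it passes to prefixes. For typical $\pi$, we have $\mathbb E_lq_i\ge\beta^{-K}e^{-E}\ge e^{-2E}$ for all $l$. The full transcript is atypical with probability at most $2^Q\beta^Ke^{-E}\le0.01$.

*Step 2: few cells influence a string.* Fix a typical string, a client with factor $q$, an index $l\ge2$ and the keys $v_{<l}$. Let $\mathsf m$ be the table law defining $\mathbb E_{l-2}$, and let $\tilde{\mathsf m}=q\,\mathsf m/\mathbb E_{l-2}q$. Since $q\le1$, we have $\mathrm{KL}(\tilde{\mathsf m}\|\mathsf m)\le2E$.

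Let $Y$ be the content of cell $(l-1,v_{l-1})$, and let $Y_v$ be that of cell $(l,v)$. Under $\mathsf m$ these are independent and uniform. Define
$$\mathrm{tv}_v=\mathbb E_{Y\sim\tilde{\mathsf m}}\,\mathrm{TV}\big(\tilde{\mathsf m}(Y_v\mid Y),\mathrm{Unif}\big).$$
Apply the chain rule, superadditivity of KL divergence against a product law, and Pinsker's inequality. This gives $\sum_v\mathrm{tv}_v^2\le E$, so the average of $\mathrm{tv}_v$ over $\mathcal C$ is at most $\sqrt{E/|\mathcal C|}$.

For any $v_l,v_{l+1}$, let $\lambda_{l-1},\lambda_l$ be the densities of the two biased cells. They lie in $[1/\beta,\beta]$, and $\lambda_l$ has mean one under the uniform law. Hence
$$\frac{\mathbb E_lq}{\mathbb E_{l-1}q}=\frac{\tilde{\mathsf m}[\lambda_{l-1}(Y)\lambda_l(Y_{v_l})]}{\tilde{\mathsf m}[\lambda_{l-1}(Y)]}\le1+\beta^3\,\mathrm{tv}_{v_l}.\tag{5}$$

*Step 3: lists.* For a string $\pi$, consider all typical strings of length at most $Q$ obtained by appending one bit to a prefix of $\pi$. The empty prefix and $\pi$ itself are allowed. There are at most $2Q$ such strings.

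Let $\mathcal L_l(\pi,v_{<l})$ contain every $v$ with $\mathrm{tv}_v>1/(\beta^3NK)$ for one of these strings and one of the clients. By Markov's inequality,
$$\frac{|\mathcal L_l|}{|\mathcal C|}\le2QN^2K\beta^3\sqrt{E/|\mathcal C|}\le e^{-D/128}.\tag{6}$$
Say that $\pi$ *hits* $l$ if $v_l\in\mathcal L_l(\pi,v_{<l})$. A hit persists when $\pi$ is extended.

*Step 4: stages cannot be skipped.* Fix $1\le j\le K-2$. Let $\pi^\circ$ be the shortest prefix of the transcript that hits some $l>j$, or the full transcript if there is none.

If $\pi^\circ$ is nonempty, deleting its last bit leaves a string that hits no $l>j$. If $\pi^\circ$ is also typical, it is among the strings examined in forming that shorter string's lists. Multiplying (5) over clients and over $l>j$ then gives
$$P_K(\pi^\circ)\le\big(1+1/(NK)\big)^{NK}P_j(\pi^\circ)\le e\,P_j(\pi^\circ).\tag{7}$$
This is trivial for the empty string.

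Let $\mathcal E$ be the event that $\pi^\circ$ is typical and either hits some $l\ge j+2$, or is a full transcript with a correct guess. Under $P_j$, each $v_l$ with $l\ge j+2$ is uniform and independent of $(\Pi,v_{<l})$. For fixed $\theta$ the possible values of $\pi^\circ$ form a prefix-free set, so (7) can be summed over them. With (6), the true probability of $\mathcal E$ is at most
$$e\big(Ke^{-D/128}+e^{-D/32}\big)\le0.01.$$
If the transcript is typical, the guess is correct and $\mathcal E$ fails, then the transcript hits $j+1$. This has probability at least $0.4$.

*Step 5: summation.* If $v_{j+1}$ were independent of $\Pi$ given $v_{\le j}$, that hit would have probability at most $e^{-D/128}$. Data processing for its indicator gives
$$I(v_{j+1};\Pi\mid v_{\le j})\ge0.4D/128-\ln2\ge D/400.$$
Sum over $j=1,\dots,K-2$ and use $K\ge6$. ∎

#### 6.3.3 The lower bound

For a sufficiently large constant $C$, assume
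$$\Gamma\le\min\{G,\sqrt{L\Delta/6}\},\quad\zeta\ge\max\{\Gamma,G/\sqrt n\},\quad N\ge C\Lambda^7,\quad s\ge C(\Lambda^7+\Lambda\ln Q).\tag{8}$$

**Proof of Theorem 3.**

*Step 1: parameters.* Let $\bar k=\min\{d,sG^2/\Gamma^2\}$. Definition (1) gives $\Gamma^4=L\Delta\bar ku^2$. Take the largest $h$ with $K\le L\Delta/\Gamma^2$. Then $h\ge1$ and $K\ge L\Delta/(3\Gamma^2)$. Also $K\le G^2/u^2\le Nn^2$, so $h=O(\Lambda)$. For a small constant $c_0\le1/2$, set
$$M=\lfloor\bar k/s\rfloor\ge1,\qquad D=\Big\lfloor\frac{s-1}{8(h+1)}\Big\rfloor,\qquad p^*=\frac{c_0\sqrt{KD}\,u}{G}.$$
By (8), $D$ satisfies the hypothesis of Lemma 5. Choose $p\in[p^*/2,p^*]$ so that $np$ is either a positive integer or at most $1/2$. Substitution gives
$$c\,\Gamma^2/h\le Mp^2G^2\le c_0^2\Gamma^2,\qquad Mp\le c_0,\qquad N(np)^2\rho\le c_0^2KD.\tag{9}$$
The bound on $Mp$ follows from the preceding one and $M\le G^2/\Gamma^2$.

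*Step 2: data.* All clients are honest. Take $M$ disjoint coordinate blocks $w^{(j)}$, each of size $1+8(h+1)D\le s$. Give block $j$ an independent key sequence $\theta_j$, and draw independent noisy tables $Z_{ij}$ for the clients.

By Lemma 4(a), there is $H\asymp h^2$ such that every $\Phi_Z$ with $\|Z\|\le\kappa$ has gradient and Hessian norms at most $H$ and initial gap at most $HK$. Put
$$a=\frac{2pG}L,\qquad\ell_{ij}(w)=\frac{Ga}H\,\Phi_{Z_{ij}}(w^{(j)}/a).$$
These losses have $s$-sparse gradients of norm at most $G$, so Assumption 1 holds. Distribute them as follows.

- If $np$ is a positive integer, client $i$ holds $np$ copies of each $\ell_{ij}$, and its other records are zero.
- If $np\le1/2$, divide the blocks into $n$ classes of size at most $\lceil M/n\rceil$, one class per record. Independently, each record of client $i$ equals $\ell_{ij}$ with probability $np$ for each $j$ in its class, and is zero otherwise. This is possible since $np\lceil M/n\rceil\le Mp+np\le1$.

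In the first case $\|\nabla f_i\|\le\sqrt MpG\le\Gamma$. In the second, $\|\nabla f_i\|\le G/\sqrt n$. Thus Assumption 3 holds.

Let $N_j$ be the number of clients holding block $j$, let $\bar Z_j$ be their average table, and let $p_j$ be the block's fraction of all records. By linearity of $\Psi$,
$$f(w)=\sum_jp_j\frac{Ga}H\Phi_{\bar Z_j}(w^{(j)}/a).$$
Since $Nnp\ge c\sqrt{DN}$, condition (8) makes $\mathbb EN_j$ a large multiple of $\Lambda^6$. By Chernoff's inequality, with probability at least $0.99$ all blocks have $p_j\in[p/2,2p]$ and $N_j\ge\mathbb EN_j/2$.

Given the keys and the assignment, each entry of $\bar Z_j-Z^{\theta_j}$ has independent centered sub-Gaussian coordinates with variance proxy $\kappa^2/(DN_j)$. Its norm exceeds $C/\sqrt{N_j}$ with probability at most $e^{-3D}$. There are at most $3MK2^D\le e^{2D}$ entries.

Let $\mathcal G$ be the event that all these bounds hold. It has probability at least $0.98$. On $\mathcal G$, the function $f$ is $L$-smooth, and its initial gap is at most
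$$2pMGaK=4Mp^2G^2K/L\le\Delta.$$
So Assumption 2 holds on $\mathcal G$.

Call block $j$ *solved* if the gate of its last key is positive at $\hat w^{(j)}/a$. Disjointness of the gates lets the server read off that key. On $\mathcal G$, Lemma 4(a) shows that replacing $Z^{\theta_j}$ by $\bar Z_j$ changes $\nabla\Phi$ by at most $Ch^2/\sqrt{N_j}$. This is at most half the bound in Lemma 4(b). Every unsolved block therefore satisfies
$$\|\nabla_{w^{(j)}}f(\hat w)\|\ge cpG/h^3.\tag{10}$$

*Step 3: privacy limits information.* Fix a block, write $\theta$ for its keys, and condition on the keys of the other blocks. Treat the other tables and the record assignments as private coins. These are independent across clients, so Lemma 5 applies.

Let $q_i(\pi,\theta)$ be client $i$'s factor averaged over its table, and let $\bar q_i(\pi)$ be its further average over $\theta$. The product $\prod_i\bar q_i$ is a transcript law, obtained when each client draws its own keys. Hence
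$$I(\theta;\Pi)\le\sum_i\mathbb E\ln\frac{q_i(\Pi,\theta)}{\bar q_i(\Pi)}=\sum_i\mathbb E_\theta\,\mathrm{KL}(P\|P'),\tag{11}$$
where $P$ is the transcript law given $\theta$, and $P'$ is the law when client $i$ alone uses fresh keys.

If $np$ is a positive integer, the two datasets can be coupled to differ in $np$ records. Lemma 1 and joint convexity give $\mathrm{KL}(P\|P')\le(np)^2\rho$.

If $np\le1/2$, condition on whether client $i$ holds the block:
$$P=(1-np)V_0+npV_1,\qquad P'=(1-np)V_0+npV_1'.$$
Any two of $V_0,V_1,V_1'$ come from datasets that can be coupled to be adjacent. The order-two Rényi bound and joint convexity give $\chi^2(V_1\|V_0),\chi^2(V_1'\|V_0)\le e^{2\rho}-1$. Thus
$$\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le8(np)^2(e^{2\rho}-1)\le C(np)^2\rho.$$
By (9) and (11), $I(\theta;\Pi)\le Cc_0^2KD<KD/600$ for small $c_0$. By Lemma 5, each block is solved with probability less than $1/2$.

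*Step 4: approximate privacy.* Suppose instead that the protocol is $(\varepsilon,\delta)$-DP. Use $\rho=\varepsilon^2$ in the definitions, and assume $N\ge L\Delta s/\Gamma^2$. Then $N\ge KD$, so (9) gives $np\varepsilon\le1/2$.

We claim that $P,P'$ are $(\varepsilon',\delta')$-close for $\varepsilon'=2np\varepsilon$ and $\delta'=2np\delta$. In the integer case this is group privacy. In the other case, $V_1(S)\le e^\varepsilon\min\{V_0(S),V_1'(S)\}+\delta$ implies
$$P(S)-P'(S)\le np\big((e^\varepsilon-1)P'(S)+\delta\big),$$
and the reverse direction is symmetric.

The ratio $x=P/P'=q_i/\bar q_i$ is at most $|\mathcal C|^K\le e^{KD}$. Closeness gives
$$P(x>e^{2\varepsilon'})\le2\delta'/\varepsilon',\qquad P'(x<e^{-2\varepsilon'})\le2\delta'/\varepsilon'.$$
Split $\mathrm{KL}(P\|P')=\mathbb E_{P'}[x\ln x-x+1]$ over these two sets and their complement. This yields
$$\mathrm{KL}(P\|P')\le C(np\varepsilon)^2+CKD\,\delta/\varepsilon.$$
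For $\delta\le c\varepsilon/N$, the conclusion of Step 3 again holds.

*Step 5: the privacy term.* Let $X$ be the number of unsolved blocks. Then $\mathbb E[X\mathbf 1_{\mathcal G}]\ge0.48M$. Using $\sqrt X\ge X/\sqrt M$, (10) and (9),
$$\mathbb E\big[\|\nabla f(\hat w)\|\mathbf 1_{\mathcal G}\big]\ge c\sqrt M\,pG/h^3\ge c\,\Gamma/\Lambda^{7/2}.$$
The event $\mathcal G$ is determined before the protocol runs, so some fixed admissible dataset has at least this expected error.

If $L\Delta s/\Gamma^2\ge C\Lambda N\rho$, then $np^*\ge1$ and we may take $np$ to be an integer. Each client then gives weight exactly $p$ to each block, so every $f_i$ is $L$-smooth.

*Step 6: the Byzantine term* (following [9]). Assume $\alpha>0$. Let $F$ be the Huber function whose derivative is $Lx$ clipped to $[-G/2,G/2]$. Put
$$z=\min\{G/2,\ \zeta/\sqrt\alpha,\ \sqrt{2L\Delta}/\alpha\}.$$
Give $\alpha N$ clients the loss $F(w_1)-zw_1$ in every record, and give the others $F(w_1)$.

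In one scenario everyone is honest. In the other, the first group is Byzantine but follows the protocol. Both scenarios satisfy Assumptions 1–3, have $L$-smooth client objectives, and give the same output law. Their objective gradients differ by $\alpha z$ in norm everywhere, so one of them has expected error at least $\alpha z/2$. Taking the worse of this instance and that of Step 5 completes the proof. ∎

**Theorem 3 (lower bound).** Assume (8). For every $\rho$-zCDP $Q$-bit protocol, there are data satisfying Assumptions 1–3 and an admissible attack such that
$$\mathbb E\|\nabla f(\hat w)\|\ge c\Big(\Lambda^{-7/2}\,\Gamma+\min\{\sqrt\alpha\,\zeta,\ \alpha G,\ \sqrt{L\Delta}\}\Big).$$
All record gradients in these data are $s$-sparse. Moreover:

(a) If $L\Delta s/\Gamma^2\ge C\Lambda N\rho$, every client objective can be taken $L$-smooth, as assumed in [1].

(b) With $\rho$ replaced by $\varepsilon^2$, the bound holds for $(\varepsilon,\delta)$-DP protocols whenever $\varepsilon\le1$, $\delta\le c\varepsilon/N$ and $N\ge L\Delta s/\Gamma^2$.

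The last condition in (b) is automatic in the local model $n=1$, since $L\Delta s/\Gamma^2\le\Gamma^2/u^2\le Nn^2\varepsilon^2$.

When $n\rho\ge1$ and $\zeta\ge G/\sqrt n$, we have $\alpha G/(n\sqrt\rho)\le\min\{\sqrt\alpha\,\zeta,\alpha G\}$. Theorems 1–3 then combine as follows.

**Corollary 1 (minimax rate).** Assume (8), $n\rho\ge1$ and $Q\ge CN^2n^2\Lambda$. Under Assumptions 1–3, the minimax expected gradient norm of $\rho$-zCDP $Q$-bit protocols is
$$\tilde\Theta\big(\Gamma+\min\{\sqrt\alpha\,\zeta,\ \alpha G,\ \sqrt{L\Delta}\}\big).$$

## 7 Comparison of guarantees

The comparison is theoretical; no experiments were run. Table 2 sets $G=L=\Delta=1$, identifies $\sqrt\rho$ with $\varepsilon$ and omits logarithms.

**Table 2.** Gradient-norm guarantees without attack.

| Result | Setting | Guarantee |
|---|---|---|
| [1, Theorem 4] | $k<d$ selected coordinates | does not tend to zero |
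| [2], nearly dimension-free term | $\ell_1$-bounded gradients, $N=1$ | $(\sqrt s/(n\varepsilon))^{1/4}$ |
| Theorem 2 | $\ell_1$-bounded gradients, any $N$ | $(\sqrt s/(n\varepsilon\sqrt N))^{1/3}$ |
| Theorem 2 | no $\ell_1$ restriction, any $N$ | $(\sqrt d/(n\varepsilon\sqrt N))^{1/2}$ |

**Coordinate selection.** The last row is the familiar rate of noisy gradient descent, and there the new contribution is the lower bound. In the range of Theorem 3, the $\ell_1$ bound improves the optimal rate exactly when $d$ exceeds $sG^2/\Gamma^2$, up to logarithms. Selecting about that many coordinates attains the optimum.

**Attacks.** The squared-gradient bound of [11], proved without bounded gradients, contains a term $\sqrt{\alpha d}/\varepsilon$. In Theorem 2, the joint privacy and attack term of the squared gradient is $\tilde O(\alpha^2G^2/(n^2\rho))$. This is consistent with the lower bound in [10], whose records have norm of order $\alpha^{-1/2}$. Under the conditions of Corollary 1, the costs of privacy and robustness simply add.

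## 8 Conclusion

For smooth objectives with $\ell_1$-bounded record gradients, a private and robust Top-$k$ method converges without a sparsification residual. Under the conditions of Corollary 1, no interactive protocol improves its error by more than logarithmic factors.

The lower bound has three limits. It concerns an untrusted server and limited upload length. For approximate privacy, it is proved only under the conditions of Theorem 3(b). Finally, its individual records are not $L$-smooth, so it does not constrain the smaller class in which they are, where variance reduction is available [4].

## References

1. AByzDPFL: Adaptive Byzantine-robust differentially private federated learning (in Chinese).
2. B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
3. D. Wang, M. Ye, J. Xu. Differentially private empirical risk minimization revisited: faster and more general. NeurIPS, 2017.
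4. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.
5. L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. ICML, 2024.
6. T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal., 2009.
7. D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
8. M. Egger, M. Bakshi, R. Bitar. Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning. arXiv:2502.00193.
9. S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
10. Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. arXiv:2302.04787.
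11. R. Islamov, G. Malinovsky, A. Gaponov, A. Lucchi, P. Richtárik, E. Gorbunov. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472.
12. M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898.
13. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
14. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
15. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
16. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
17. M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. arXiv:1907.00813.
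18. O. Fischer, R. Oshman, A. Rosén, T. Roth. Pointer chasing with unlimited interaction. arXiv:2508.19158.
19. Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.
20. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
21. C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.
22. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
23. R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
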